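# No small affine reduction of the Ising model to bipartite matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber and Law reduced the subgraphs form of the ferromagnetic Ising model to matchings in a graph of linear size. That graph has odd cycles, and the Ising configuration is an affine function of the matching. Here it is shown that for affine reductions and weak fields, removing the odd cycles has an exponential cost. On a family of 18-regular graphs with $n$ nodes, with any fixed positive edge weight and any fixed node weight $0<\mu<\sqrt2-1$, every affine reduction to a weighted bipartite graph with at most $2^{cn}$ edges has total variation error at least $1-2^{-cn}$. On the $L\times L$ grid with node weights at most $1/5$, zero field included, the smallest exact affine reduction to bipartite perfect matchings has size $2^{\Theta(L)}$. Both results give exponential lower bounds for monotone projections of the permanent in cases where the Newton polytope has a small extended formulation. The proofs combine a correlation inequality for three nodes of a bipartite graph with the structure of tight cuts.

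## 1 Introduction

A reduction is most useful when its target is a well understood problem, and among matching problems the bipartite ones are understood best. It is therefore natural to ask whether a reduction to matchings can be improved to a reduction to bipartite matchings. This paper treats that question for the reductions of Huber and Law [10].

A *simulation reduction* in their sense builds an instance of a target problem together with a map $\phi$ that turns a draw from the target into a draw from the original problem. Three problems will be needed. Throughout, $n=\#V$ and $m=\#E$. For $x\in\{0,1\}^E$, an edge $e$ is *on* if $x(e)=1$, and $\deg_x(i)$ counts the on edges at node $i$.

**Name.** HTEIS (High temperature expansion of the ferromagnetic Ising model.)
**Instance.** A graph $G=(V,E)$ with weights $\lambda:E\to(0,1]$ and $\mu:V\to[0,1)$. These are the hyperbolic tangents of the interactions and of the external field.
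**Distribution.** On $\{0,1\}^E$,
$$\pi(x)\propto\prod_{e:\,x(e)=1}\lambda(e)\prod_{i:\,\deg_x(i)\text{ odd}}\mu(i).$$

**Name.** BIPMATCH (Perfect matchings of a bipartite graph.)
**Instance.** A bipartite multigraph $H$ with positive edge weights and at least one perfect matching.
**Distribution.** A perfect matching $M$ has probability proportional to the product of its edge weights.

**Name.** BIMATCH (All matchings of a bipartite graph.)
**Instance.** A bipartite multigraph $H$ with positive edge weights.
**Distribution.** As above, with $M$ ranging over all matchings.

An *affine reduction* consists of an instance $H$ of either matching problem and a map $\phi$ from its state space into $\{0,1\}^E$ of the form
$$[\phi(M)](e)=c_e+\sum_{a\in M}c_{e,a},\tag{1.1}$$
where the coefficients are real. Its *size* is the number of edges of $H$. Its *error* is the total variation distance between $\pi$ and the law of $\phi(M)$, and it is *exact* if the error is 0.

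The maps of Huber and Law have the form (1.1), since each output bit is the indicator of one edge of the matching. Fisher's earlier map [7] uses the complementary indicators. More generally, (1.1) allows each output bit to be any function of the matching edge at one node. The graph $H$ need not be assembled from local gadgets, its weights are unrestricted, and it may take any amount of time to construct.

**Earlier work.** The reductions of Fisher and of Huber and Law have linear size, and both use triangles. A bipartite target would have advantages. Bipartite perfect matchings can be sampled approximately for all weights [11], and the permanent can now be approximated in time $\widetilde O(n^3)$ [5]. An approximation scheme for perfect matchings of general graphs appeared only recently [17]. For planar graphs without a field, Dubédat [6] and Boutillier and de Tilière [3] relate *two* independent Ising models to bipartite perfect matchings. The question here concerns a single copy.

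The closest lower bound is due to Grochow [8]. Using Rothvoss's theorem on the matching polytope [20], he showed that the perfect matching polynomial is not a monotone projection of a permanent of subexponential order. Mahajan and Saurabh [15] applied the same method to further polynomials. That method uses only the convex hull of the support of $\pi$. In a positive field this hull is the cube $[0,1]^E$. For a planar graph without a field it is the cut polytope of the dual, which has an extended formulation of polynomial size [2]. So the method gives no superpolynomial bound in either setting. The results below give exponential bounds in both.

**Theorem 1.1.** *There is an infinite family of 18-regular graphs with the following property. Fix constant weights $\lambda\in(0,1]$ and $\mu\in(0,\sqrt2-1)$. Then there is $c>0$ such that, for every sufficiently large graph in the family, every affine reduction from HTEIS to BIPMATCH or BIMATCH of size at most $2^{cn}$ has error at least $1-2^{-cn}$.*

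On these instances the reduction of [10] is exact, with linear size, bounded degrees and bounded weights.

**Theorem 1.2.** *Let $G$ be the square grid on $\{0,\dots,L\}^2$, with $0\le\mu(i)\le1/5$ for all $i$. Consider affine reductions from HTEIS to BIPMATCH or BIMATCH.*

*(a) There is an absolute constant $c>0$ such that, for large $L$ and any $\lambda:E\to(0,1]$, every exact reduction has size at least $2^{cL}$.*

*(b) Suppose $\lambda\equiv1$. For each $\delta\in(0,1]$ there is $c_\delta>0$ such that, for large $L$, every reduction with error at most $1-\delta$ has size at least $2^{c_\delta L}$.*

Exact affine reductions to BIPMATCH of sizes $2^{O(n)}$ and $2^{O(L)}$ exist (Lemma 5.1), so for that target both exponents have the right order.

Section 2 proves an inequality for bits read at three distinct nodes of a bipartite graph. The Ising model in a weak field violates it. Section 3 shows that an affine reduction either reads many triples of bits in this way, or becomes a product measure when one matching edge is fixed. Section 4 rules out both alternatives and proves the theorems. Section 5 gives consequences and limitations.

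## 2 An inequality for three nodes of a bipartite graph

For nonnegative numbers $f_S$ indexed by $S\subseteq\{1,2,3\}$, consider the inequality
$$4\,|f_\emptyset f_{12}-f_1f_2|\,|f_3f_{123}-f_{13}f_{23}|\le\big(f_\emptyset f_{123}+f_1f_{23}+f_2f_{13}+f_3f_{12}\big)^2.\tag{2.1}$$
It is unaffected by a *rescaling* $f_S\mapsto t_0f_S\prod_{i\in S}t_i$ with all $t_i>0$.

A *parity law with parameter* $\rho\in[0,1]$ is a law on three bits that is proportional to 1 on one parity class and to $\rho$ on the other. For such a law, (2.1) says $1-\rho^2\le2\rho$. Hence every rescaling of a parity law with $\rho<\sqrt2-1$ violates (2.1).

The next proof exchanges alternating paths, as in Heilmann and Lieb [9] and in McQuillan's theory of winding [16]. Its second step is modeled on the classical fact that the cycle matroid of $K_4$ is not base orderable, and hence not a gammoid (see [18]). For the corresponding four-terminal conditions in general graphs, see [4].

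**Lemma 2.1.** *Let $s_1,s_2,s_3$ be distinct nodes of a bipartite multigraph with nonnegative edge weights. For a perfect matching $M$, let $\xi_i\in\{0,1\}$ be a function of the edge of $M$ at $s_i$. Let $f_S$ be the total weight of the perfect matchings with $\{i:\xi_i=1\}=S$. Then (2.1) holds.*

*Proof.* Split $s_i$ into nodes $s_i^0$ and $s_i^1$, giving $s_i^b$ the edges for which $\xi_i=b$. Add a node $r_i$ on the opposite side, joined only to $s_i^1$, by an edge of weight 1. Of the two nodes $r_i,s_i^0$, call the left one $u_i$ and the right one $v_i$.

For a subset $T$ of these six terminals, let $g(T)$ be the total weight of the matchings that miss exactly the nodes of $T$. Then
$$f_S=g(\{u_i,v_i:i\in S\}).$$

Suppose $M$ and $M'$ miss exactly $T$ and $T'$. The paths of $M\triangle M'$ define a pairing $P$ of $T\triangle T'$. Because the graph is bipartite, two paired terminals lie on opposite sides exactly when both belong to $T$ or both belong to $T'$. Say that a pairing with this property *fits* $(T,T')$.

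Exchanging $M$ and $M'$ along one path preserves $P$ and the product of the weights, and moves each end of the path to the other set. Fix $T\cap T'$ and $T\triangle T'$. Any two choices of $(T,T')$ that $P$ fits differ by such exchanges. So the total weight $\omega(P)\ge0$ of the pairs $(M,M')$ inducing $P$ is the same for all these choices, and
$$g(T)g(T')=\sum_{P\text{ fits }(T,T')}\omega(P).\tag{2.2}$$

First take $T\triangle T'=\{u_1,v_1,u_2,v_2\}$ and $T\cap T'=C$, where $C$ is either $C_0=\emptyset$ or $C_1=\{u_3,v_3\}$. Let $\omega_0,\omega_1,\omega_2$ be the weights of the pairings $\{u_1v_1,u_2v_2\}$, $\{u_1v_2,u_2v_1\}$ and $\{u_1u_2,v_1v_2\}$. Then (2.2) gives
$$\begin{aligned}
g(C)\,g(C\cup\{u_1,v_1,u_2,v_2\})&=\omega_0+\omega_1,\\
g(C\cup\{u_1,v_1\})\,g(C\cup\{u_2,v_2\})&=\omega_0+\omega_2,\\
g(C\cup\{u_1,v_2\})\,g(C\cup\{u_2,v_1\})&=\omega_1+\omega_2.
\end{aligned}$$
Put $a_k=g(C_k\cup\{u_1,v_2\})$ and $b_k=g(C_k\cup\{u_2,v_1\})$. Since $|\omega_1-\omega_2|\le\omega_1+\omega_2$,
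$$|f_\emptyset f_{12}-f_1f_2|\le a_0b_0,\qquad|f_3f_{123}-f_{13}f_{23}|\le a_1b_1.\tag{2.3}$$

Next let $T'$ be the complement of $T$ among the six terminals. Call $T$ *diagonal* if it is a union of pairs $\{u_i,v_i\}$. Let $Q$ be the sum inside the square in (2.1), and expand by (2.2). The coefficient of $\omega(P)$ in $Q$ is the number of unordered diagonal pairs $\{T,T'\}$ that $P$ fits. Its coefficient in $a_0b_1+a_1b_0$ is the number of the sets $T=\{u_1,v_2\}$ and $T=\{u_2,v_1\}$ that $P$ fits.

The first coefficient is at least 1. To see this, note that $P$ and the three pairs $u_iv_i$ together form disjoint cycles. Orient each cycle, and put $u_i,v_i$ in $T$ when their pair is traversed from $u_i$ to $v_i$. A pair of $P$ joins opposite sides exactly when the pairs before and after it are traversed in the same direction. Thus $P$ fits this $T$.

If the second coefficient is 2, then $\{u_1,v_2\}\triangle\{u_2,v_1\}$ is a union of pairs of $P$, so $u_3v_3\in P$. In that case $P$ also fits $T\triangle\{u_3,v_3\}$, and the first coefficient is at least 2.

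Therefore $a_0b_1+a_1b_0\le Q$, which gives $4a_0b_0a_1b_1\le Q^2$. Combining this with (2.3) proves (2.1). $\square$

The constant 4 is best possible: equality holds for the indicators of three disjoint edges in a uniform perfect matching of $K_{3,3}$.

## 3 Reducing affine maps to single nodes

Lemma 2.1 does not hold for arbitrary affine bits, because any law on three bits has an affine reduction of constant size. This section finds triples to which it does apply.

Let $\nu$ be a law on $\{0,1\}^E$. Call a triple $(e_1,e_2,e_3)$ of distinct edges *tame* for $\nu$ if the numbers
$$f_S=\nu\big(x_F=z,\ \{j:x(e_j)=1\}=S\big)$$
satisfy (2.1) for every $F\subseteq E\setminus\{e_1,e_2,e_3\}$ and every $z\in\{0,1\}^F$.

**Tight cuts.** Suppose $H$ has a perfect matching and every edge lies in one. Let $W$ be the node set of a component. For $X\subseteq W$, let $\operatorname{exc}(X)$ be the number of left nodes of $X$ minus the number of right nodes.

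Call $X$ *left closed* if every edge leaving $X$ does so from a left node. Every perfect matching then has exactly $\operatorname{exc}(X)$ edges leaving $X$. In particular $\operatorname{exc}(X)\ge1$ unless $X$ is $\emptyset$ or $W$. A *left shore* is a left closed set with excess 1. *Right closed* sets and *right shores* are defined symmetrically, with excess $-1$.

Single nodes are shores, and the complement in $W$ of a shore is a shore of the other kind. Closed sets of one kind are preserved by unions and intersections, and excess is additive. This gives the standard uncrossing property of tight cuts (see [13]):

(U) If $X,Y\subseteq W$ are shores of the same kind, $X\cap Y\ne\emptyset$ and $X\cup Y\ne W$, then $X\cap Y$ and $X\cup Y$ are shores of that kind.

**Lemma 3.1.** *For $H$ as above, let $\xi(M)=c+\sum_{a\in M}c_a$ take only the values 0 and 1 on perfect matchings. Then there is a shore $X$ such that $\xi(M)$ is determined by the edge of $M$ leaving $X$.*

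*Proof.* If $\xi$ is constant, take a single node. Otherwise choose $M_0$ with $\xi(M_0)=0$. Direct each edge $a$ from left to right, with length $c_a$. For $a\in M_0$, add the reverse arc with length $-c_a$. Every edge lies in a perfect matching, so each component is strongly connected.

A simple directed cycle either consists of an arc and its reverse, or is an $M_0$-alternating cycle $C$ of length $\xi(M_0\triangle C)$. Thus all closed walks have nonnegative integer length. Let $p$ be the distance from a root chosen in each component. For an edge $a$ with left end $u$ and right end $v$, the number
$$c'_a=c_a+p(u)-p(v)$$
is a nonnegative integer, and it is 0 when $a\in M_0$. The sum $\sum_{a\in M}c'_a$ differs from $\xi(M)$ by a constant, and evaluating at $M_0$ shows that the constant is 0.

In the same way, $1-\xi(M)=\sum_{a\in M}c''_a$ with nonnegative integers $c''_a$. So $b_a=c'_a+c''_a$ sums to 1 on every perfect matching. With $b_a$ as the lengths, all closed walks have length 0. Hence there is a function $q$ on nodes with $b_a=q(v)-q(u)$ for every edge.

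Take an edge with $b_a=1$, and let $u_0$ be its left end. Let $X$ consist of the nodes $y$ in its component with $q(y)\le q(u_0)$. This is a nonempty proper subset of the component. It is left closed, and every edge leaving it has $b_a\ge1$. So each perfect matching has exactly one edge $a$ leaving $X$, and $b$ vanishes on its other edges. Thus $X$ is a shore and $\xi(M)=c'_a$. $\square$

**Coloring the output bits.** Assume $m\ge3$. Fix a family $\mathcal A$ of subsets of $E$ that contains every $A$ with $m/3\le\#A\le2m/3$. Call $A$ *small* if $A\notin\mathcal A$ and $\#A<m/3$. A coloring of $E$ is *fine* if each color class is contained in a small set. A triple is *rainbow* if it has three different colors. A law on $\{0,1\}^E$ *splits* if $x_A$ and $x_{E\setminus A}$ are independent for some $A\in\mathcal A$.

The next proof assigns a light side to every tight cut, in the manner of a tangle [19].

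**Lemma 3.2.** *Consider an affine reduction to BIPMATCH in which every edge of $H$ lies in a perfect matching. Suppose there is no edge $a$ such that the law of $\phi(M)$ given $a\in M$ splits. Then $E$ has a fine coloring in which every rainbow triple is tame for the law of $\phi(M)$.*

*Proof.* Write $x=\phi(M)$, and let $X_e$ be the shore given by Lemma 3.1 for the bit $x(e)$. Fix a perfect matching $M_0$, and let $a_e$ be its edge leaving $X_e$. For a set $X$ of nodes of $H$, put
$$\Lambda(X)=\{e\in E:a_e\text{ has an end in }X\}.$$

*Step 1: one component holds most bits.* Different components are matched independently, even after conditioning on an edge. So $\Lambda(X)\notin\mathcal A$ whenever $X$ is a union of components. If every component had $\#\Lambda<m/3$, some union would have $m/3\le\#\Lambda\le2m/3$. Therefore one component $W$ has $\#\Lambda(W)>2m/3$, and $E\setminus\Lambda(W)$ is small.

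*Step 2: every tight cut in $W$ has a light side.* Let $X\subseteq W$ be a shore, and let $a$ be the edge of $M_0$ leaving it. Given $a\in M$, the matching consists of $a$, a part inside $X$, and a part outside $X$. The last two parts are independent.

For each $e$, exactly one matching edge leaves $X_e$. Varying the two parts separately shows that this edge always lies in the same one of the three parts, namely the one containing $a_e$ when $M=M_0$. Accordingly $x(e)$ is constant, a function of the inside part, or a function of the outside part.

Let $I=\{e:a_e\text{ lies inside }X\}$. It follows that no set $A$ with $I\subseteq A\subseteq\Lambda(X)$ belongs to $\mathcal A$. The sizes of these sets are consecutive integers. So either $\#\Lambda(X)<m/3$, or $\#I>2m/3$ and hence $\#\Lambda(W\setminus X)<m/3$.

Call a shore $X\subseteq W$ *light* if $\#\Lambda(X)<m/3$. Then $\Lambda(X)$ is small. Replacing $X_e$ by $W\setminus X_e$ where necessary, assume that $X_e$ is light for all $e\in\Lambda(W)$.

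*Step 3: the coloring.* Suppose light shores $X,Y$ of the same kind intersect. Then $\#\Lambda(X\cup Y)<2m/3$, so $X\cup Y\ne W$. By (U) the union is a shore. Since $\Lambda(X\cup Y)\notin\mathcal A$, it is light.

Call a light shore *maximal* if it lies in no other light shore of either kind. By the last paragraph, a light shore that meets a maximal shore of the same kind is contained in it. In particular, distinct maximal shores of one kind are disjoint.

Give color 0 to all $e\notin\Lambda(W)$. For $e\in\Lambda(W)$, use as its color the maximal left shore containing $X_e$, if there is one. Otherwise use the maximal right shore containing $X_e$. This coloring is fine.

*Step 4: three disjoint shores.* Let $(e_1,e_2,e_3)$ be rainbow. Call those of its colors that are left shores the *left colors*. Define $S_j$ as follows.

- If $e_j$ has color 0, let $S_j=X_{e_j}$.
- If $e_j$ has a left color, let $S_j$ be that color.
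- Otherwise, let $S_j$ be $Y=X_{e_j}$ with the nodes of all left colors removed.

These sets are pairwise disjoint. It remains to check that $S_j$ is a shore in the third case. There $Y$ is contained in no left color. If $Y$ is a left shore, it meets no left color, so $S_j=Y$. If $Y$ is a right shore and $X$ is a left color, then maximality gives $X\not\subseteq Y$. Applying (U) to $Y$ and $W\setminus X$ gives $\operatorname{exc}(Y\setminus X)=-1$, that is,
$$\operatorname{exc}(Y\cap X)=0.\tag{3.1}$$
The left colors are disjoint, so $S_j$ has excess $-1$. It is an intersection of right closed sets, and so it is a right shore.

*Step 5: contraction.* Contract each $S_j$ to a node $s_j$, placed on the left or right according to the kind of $S_j$. Replace each edge $b$ that leaves one or two of these shores by parallel copies, one for each way of matching the remaining nodes of those shores internally. A copy has the weight of $b$ times the weight of that internal matching. The new multigraph is bipartite, and its perfect matchings are in weight preserving bijection with those of $H$.

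The edge used at $s_j$ determines $x(e_j)$. When $X_{e_j}\subseteq S_j$, this holds because it records every matching edge with an end in $S_j$. In the remaining case $Y=X_{e_j}$ is a right shore containing $S_j$. Let $b$ be the matching edge leaving $S_j$. If $b$ also leaves $Y$, it determines $x(e_j)$.

Otherwise $b$ ends at a left node of $Y\cap X$ for some left color $X$. By (3.1), another matching edge leaves $Y\cap X$ from a right node. That edge stays inside $X$, since $X$ is left closed, and so it is the edge leaving $Y$. Because $b$ leaves $X$, the chosen copy of $b$ records it.

Finally, a condition $x_F=z$ can be imposed before contracting: for each $e\in F$, give weight 0 to the edges leaving $X_e$ that produce the wrong value of $x(e)$. Lemma 2.1 now shows that the triple is tame. $\square$

Define the *overlap* of two laws by
$$\operatorname{ov}(\nu,\pi)=\sum_x\min\{\nu(x),\pi(x)\}=1-d_{\rm TV}(\nu,\pi).$$
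The following lemma turns Lemma 3.2 into a bound on size.

**Lemma 3.3.** *Suppose that*

*(i) $\operatorname{ov}(\nu,\pi)\le\epsilon_1$ for every law $\nu$ that splits, and*

*(ii) $\operatorname{ov}(\nu,\pi)\le\epsilon_2$ whenever some fine coloring has all its rainbow triples tame for $\nu$.*

*Then the output of any affine reduction to BIPMATCH of size $N$ has overlap at most $N\epsilon_1+\epsilon_2$ with $\pi$.*

*Proof.* Delete edges of $H$ one at a time. An edge $a$ may be deleted if, in the current graph, it lies in no perfect matching or the law of $\phi(M)$ given $a\in M$ splits. Stop when no perfect matching remains or no edge may be deleted.

Classify the perfect matchings of $H$ by the earliest deleted edge they contain. This writes the output law as a mixture of at most $N$ laws that split, and possibly one law to which Lemma 3.2 applies. The overlap of a mixture with $\pi$ is at most the sum of the overlaps of its components. $\square$

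A standard padding argument handles matchings that are not perfect.

**Lemma 3.4.** *Given an affine reduction to BIMATCH of size $N\ge1$ and $\epsilon\in(0,1)$, there is an affine reduction to BIPMATCH of size at most $16N^4/\epsilon^2$ whose output law differs by at most $\epsilon$ in total variation.*

*Proof.* Add or remove isolated nodes so that each side has $N$ nodes. Let $t=\lceil N^2/\epsilon\rceil$, and add a copy of $K_{t,t}$ with unit weights. Join each old node to every new node on the opposite side, with weight $t^{-1/2}$. There are now at most $4t^2$ edges.

A matching of $H$ that misses $j$ nodes on each side has completions of total weight
$$\left(\frac{t!}{(t-j)!}\right)^2(t-j)!\;t^{-j}=t!\prod_{l<j}(1-l/t).$$
This lies between $(1-\epsilon)\,t!$ and $t!$. Let $\phi$ ignore the new edges. $\square$

## 4 Lower bounds for the Ising model

It remains to check conditions (i) and (ii) of Lemma 3.3. Bounds like (i) are familiar from monotone circuit complexity; see for instance Srinivasan [21]. Le [12] also uses short cycles that cross a partition to obtain circuit lower bounds.

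Put $\operatorname{BC}(\nu,\pi)=\sum_x\sqrt{\nu(x)\pi(x)}$. This is at least $\operatorname{ov}(\nu,\pi)$, and it is less than 1 unless $\nu=\pi$. By Cauchy–Schwarz, applying the same function to both laws cannot decrease it. Also, a bound on BC that holds for the conditional laws given each value of some variable holds for the laws themselves.

**Lemma 4.1.** *Let $\pi=\pi_1\otimes\cdots\otimes\pi_k$, and let $\nu$ be another law for $(y_1,\dots,y_k)$.*

*(a) Suppose $y_j=(\alpha_j,\beta_j)\in\{0,1\}^2$, and each matrix $\big(\sqrt{\pi_j(\alpha,\beta)}\big)$ has operator norm at most $\theta$. If the vectors $(\alpha_j)$ and $(\beta_j)$ are independent under $\nu$, then $\operatorname{BC}(\nu,\pi)\le\theta^k$.*

*(b) If the law under $\nu$ of $y_j$ given $y_1,\dots,y_{j-1}$ always has BC at most $\gamma$ with $\pi_j$, then $\operatorname{BC}(\nu,\pi)\le\gamma^k$.*

*Proof.* In (a), BC is the tensor product of the $k$ matrices evaluated on two unit vectors. For (b), sum over $y_k$, then over $y_{k-1}$, and so on. $\square$

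Two observations supply the constants. Each matrix in (a) has Frobenius norm 1, so its operator norm is below 1 unless the two bits are independent under $\pi_j$. Next, the laws satisfying (2.1) form a compact set. So for any compact set of laws that all violate (2.1), there is $\gamma<1$ bounding the BC between a member of the one set and a member of the other.

**Expanders.** Lubotzky, Phillips and Sarnak [14] construct infinitely many simple connected 18-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{17}<8.25$. By the usual eigenvalue estimate [1], a set of $s$ nodes spanning $t$ edges satisfies
$$2t\le18s^2/n+8.25\,s(1-s/n).\tag{4.1}$$
In particular, at least $4s$ edges leave the set when $s\le n/2$.

*Proof of Theorem 1.1.* Let $G$ be such a graph, and let
$$\mathcal A=\{A:n/60\le\#A\le m-n/60\}.$$
The small sets are those with fewer than $n/60$ edges.

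To check (i), let $\nu$ split along $A\in\mathcal A$. Call a node *mixed* if it meets both $A$ and $E\setminus A$. Each of these two sets meets at least $n/540$ nodes. Suppose fewer than $n/1080$ nodes are mixed. Then the nodes meeting only $A$, and those meeting only $E\setminus A$, each number more than $n/1080$. At least $4n/1080$ edges leave the smaller of these two sets, and all of them end at mixed nodes. In either case, at least $n/5000$ nodes are mixed.

Choose $k=\Omega(n)$ mixed nodes at mutual distance at least 3. At each, choose one edge in $A$ and one outside $A$. Condition on all other edges. Under $\nu$, the chosen edges in $A$ remain independent of the chosen edges outside $A$. Under $\pi$, the $k$ pairs are independent of one another. The law $p$ of each pair belongs to a finite list depending only on $\lambda$ and $\mu$, and
$$\frac{p(0,0)\,p(1,1)}{p(0,1)\,p(1,0)}=\mu^{\pm2}\ne1.$$
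Lemma 4.1(a) gives (i) with $\epsilon_1=\theta^k$, for some $\theta=\theta(\lambda,\mu)<1$.

To check (ii), take a fine coloring whose rainbow triples are tame for $\nu$. A color class with $t$ edges meets $s<n/30$ nodes, so $2t\le8.85s$ by (4.1). Summing over the colors gives
$$\sum_{i\in V}\#\{\text{colors at }i\}\ge18n/8.85>2.033n.$$
No node sees more than 18 colors. Hence at least $n/500$ nodes see three or more.

Choose $J=\Omega(n)$ such nodes at mutual distance at least 3, and a rainbow triple of edges at each. Condition on all other edges. Under $\pi$ the triples are independent. Each has a rescaled parity law with parameter $\mu$, taken from a finite list, and these laws violate (2.1). Under $\nu$, each triple satisfies (2.1) given the earlier triples. Lemma 4.1(b) gives (ii) with $\epsilon_2=\gamma^J$, for some $\gamma=\gamma(\lambda,\mu)<1$.

By Lemma 3.3, there is $c'>0$ such that a reduction to BIPMATCH of size $N$ has overlap at most $(N+1)2^{-c'n}$ with $\pi$. For BIMATCH, first apply Lemma 3.4 with $\epsilon=2^{-c'n/4}$. In both cases $c=c'/20$ works for large $n$. $\square$

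**The square grid.** Without a field, conditioning on all other edges would leave no randomness, so the next proof sums over them instead. Rainbow triples come from Lebesgue's covering theorem: if finitely many closed sets cover a square and none meets two opposite sides, then some point lies in at least three of them.

*Proof of Theorem 1.2.* Part (a) follows from (b). Multiplying the weight of each edge $a$ of $H$ by $\prod_e\lambda(e)^{-c_{e,a}}$ turns an exact reduction for $\lambda$ into an exact reduction for $\lambda\equiv1$.

So let $\lambda\equiv1$. Then $\pi$ is invariant under adding a cycle modulo 2. In a connected graph, every set of nodes of even size is the set of odd degree nodes for equally many configurations. Hence the degree parities are distributed as independent bits with odds $\mu(i)$, conditioned on an even sum. That event has probability at least $1/2$.

Fix an integer $k$ with $2\le k\le L/20$. Given $A\subseteq E$, call a unit face *mixed* if it has edges both in and outside $A$. Let $\mathcal A$ consist of the sets with at least $4k$ mixed faces.

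Suppose $A\notin\mathcal A$. Call a row or column of faces *clean* if it has no mixed face. Fewer than $4k$ rows and fewer than $4k$ columns are not clean. Every clean row crosses every clean column, so all their edges lie in the same one of $A$ and $E\setminus A$. The other set has at most $4(4k)^2<m/3$ edges. Thus $\mathcal A$ contains all sets with between $m/3$ and $2m/3$ edges, as required. Moreover, a small set has edges in fewer than $4k$ rows and fewer than $4k$ columns of faces.

To check (i), let $\nu$ split along $A\in\mathcal A$. Sorting faces by the parities of their coordinates gives $k$ node disjoint mixed faces. On the $j$th, choose a node $i_j$ at which exactly one of the two face edges is in $A$. Let $\alpha_j$ and $\beta_j$ be the parities of the numbers of on edges at $i_j$ in $A$ and outside $A$. Under $\nu$, the vectors $\alpha$ and $\beta$ are independent.

Adding the boundary of the $j$th face flips $\alpha_j$ and $\beta_j$ and none of the other chosen bits. So under $\pi$, the vector $\alpha$ is uniform given $\alpha+\beta$, which records the degree parities at the nodes $i_j$. The law of $(\alpha,\beta)$ under $\pi$ is therefore at most twice the product of the laws
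$$\pi_j=\frac1{2(1+\mu(i_j))}\begin{pmatrix}1&\mu(i_j)\\\mu(i_j)&1\end{pmatrix}.$$
The entrywise square root of $\pi_j$ has operator norm
$$\frac{1+\sqrt{\mu(i_j)}}{\sqrt{2(1+\mu(i_j))}}<0.94.$$
Lemma 4.1(a) gives $\epsilon_1=\sqrt2\,(0.94)^k$.

To check (ii), take a fine coloring whose rainbow triples are tame for $\nu$. Give each face the color of its bottom edge. Consider the $J=\lfloor L/(5k)\rfloor^2$ squares
$$[5ks+1,\,5ks+4k+1]\times[5kt+1,\,5kt+4k+1],\qquad0\le s,t<\lfloor L/(5k)\rfloor.$$
In each square, every color is absent from some row and some column of faces. So no connected component of the closed faces of one color in that square meets two opposite sides. By Lebesgue's theorem, the four faces around some interior node $(a,b)$ of the square show at least three colors. Their bottom edges all leave the set $\{(a,b-1),(a,b)\}$.

This gives pairs of nodes $U_1,\dots,U_J$, each with a rainbow triple among the six edges leaving it. Each $U_j$ is surrounded by a cycle of ten nodes that avoids all the pairs. So the pairs are mutually nonadjacent, and deleting them leaves a connected graph $R$.

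Let $y_j\in\{0,1\}^6$ record the edges leaving $U_j$, and let $\mu,\mu'$ be the node weights in $U_j$. Summing over the edge inside $U_j$ gives the factor $1+\mu\mu'$ when $y_j$ is even and $\mu+\mu'$ when it is odd. Let $\pi_j$ be the law on $\{0,1\}^6$ proportional to this factor. The ratio of the two values is
$$\rho_j=\frac{\mu+\mu'}{1+\mu\mu'}\le\frac5{13}<\sqrt2-1.$$

Summing over the edges of $R$ gives a factor proportional to
$$\prod_{i\in R}(1+\mu(i))\pm\prod_{i\in R}(1-\mu(i)),$$
with the plus sign when the total parity of the $y_j$ is even. Even total parity has probability at least $1/2$ under $\bigotimes_j\pi_j$. So the law of $(y_1,\dots,y_J)$ under $\pi$ is at most $2\bigotimes_j\pi_j$.

Under $\pi_j$, given the other three edges, the rainbow triple has a parity law with parameter $\rho_j$. The parity laws with parameter at most $5/13$ form a compact set of laws violating (2.1). Under $\nu$, the triple satisfies (2.1) given those three edges and $y_1,\dots,y_{j-1}$. Lemma 4.1(b) gives $\epsilon_2=\sqrt2\,\gamma^J$ for an absolute constant $\gamma<1$.

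Given $\delta$, choose an integer $r\ge4$ with $\sqrt2\,\gamma^{r^2}\le\delta/4$, and set $k=\lfloor L/(5r)\rfloor$. Then $J\ge r^2$. By Lemma 3.3, a reduction to BIPMATCH with overlap at least $\delta/2$ has size at least
$$\frac{\delta}{4\sqrt2}\,(0.94)^{-k}.$$
This proves (b) for BIPMATCH. Lemma 3.4 with $\epsilon=\delta/2$ extends it to BIMATCH. $\square$

## 5 Consequences of the lower bounds

The matching upper bound is a transfer matrix computation, converted to perfect matchings as in Valiant [22].

**Lemma 5.1.** *Order $E$ so that at most $w$ nodes meet both an initial segment and its complement. Then HTEIS has an exact affine reduction to BIPMATCH of size at most $3m2^w$.*

*Proof.* Build a layered acyclic digraph. The states in layer $t$ record the degree parities at the nodes that meet both the first $t$ edges and the later edges. From each state in layer $t-1$, draw two arcs, one for each value of $x(e_t)$. An arc has weight $\lambda(e_t)^{x(e_t)}$, times $\mu(i)$ for each node $i$ whose last edge is $e_t$ and whose degree ends up odd. Paths from source to sink correspond to configurations, with the correct weights.

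Give each state other than the sink a left copy, and each state other than the source a right copy. Join the two copies of a state by an edge of weight 1. Turn each arc of positive weight into an edge from the left copy of its tail to the right copy of its head. Since the digraph is acyclic, perfect matchings correspond to paths of positive weight. The bit $x(e_t)$ is the sum of the indicators of the arcs that set it to 1. $\square$

One can always take $w\le n$, and a row by row sweep of the grid gives $w\le L+2$. These are the upper bounds stated in the introduction.

**Degree three and general matchings.** Lemma 3.3 of [10] writes each instance of Theorem 1.1 as a marginal of an instance with maximum degree 3, $O(n)$ nodes and a constant positive field. Lemma 4.2 of [10] writes that instance as a marginal of the matchings distribution on a graph with $O(n)$ nodes, bounded degrees and bounded weights. Discarding coordinates preserves (1.1) and cannot increase the error. So the conclusion of Theorem 1.1 holds for both of these source distributions. In particular, general matchings have no affine reduction of subexponential size to bipartite matchings, even with error $0.99$.

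**Permanents.** For a constant $\mu$, let
$$Z_G(y)=\sum_{x\in\{0,1\}^E}\mu^{\#\{i:\,\deg_x(i)\text{ odd}\}}\prod_{e\in E}y_e^{x(e)}.$$

**Corollary 5.2.** *Suppose $Z_G$ is the permanent of a $D\times D$ matrix whose entries are variables $y_e$ or nonnegative constants. For the graphs of Theorem 1.1 and fixed $0<\mu<\sqrt2-1$, this forces $D\ge2^{\Omega(n)}$. For the grid and $0\le\mu\le1/5$, it forces $D\ge2^{\Omega(L)}$.*

*Proof.* Let $H$ be the bipartite graph of nonzero entries, with weight 1 on the variable entries. There is no cancellation, and $Z_G$ has degree at most 1 in each variable. So every perfect matching uses each variable at most once. Recording which variables it uses is an exact affine reduction for $\lambda\equiv1$, of size at most $D^2$. $\square$

For $\mu>0$, the polynomial $Z_G$ has the same monomials as $\prod_e(1+y_e)$, which is a permanent of this kind of order $2m$. The lower bound therefore comes entirely from the coefficients.

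**Limitations.** The restriction on $\phi$ cannot be dropped from Theorem 1.2. On the grid with $\lambda\equiv1$ and $\mu\equiv0$, toss a fair coin for each unit face, and let $x(e)$ be the sum modulo 2 of the coins next to $e$. This is an exact reduction to perfect matchings of disjoint 4-cycles, and its map has degree two. Whether nonaffine local maps give small exact bipartite reductions for general weights is left open. So is the affine case with $\mu\ge\sqrt2-1$, where parity laws satisfy (2.1).
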